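\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\Tsafe}{T_{\mathrm{safe}}}
\newcommand{\Dmax}{D_{\mathrm{max}}}
\newcommand{\Qrem}{Q_{\mathrm{rem}}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Short Convergence Proof for Thermal-Aware Job Scheduling
and Control of Homogeneous Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Damme, De Persis and Tesi proved that two integral controllers, fed only
with rack temperatures, steer a linear thermal model of a data center to its
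energy-minimal steady state. The theorem concerns homogeneous racks that all
exchange air with the cooling unit, a cooling efficiency that increases with
the supply temperature, a constant total workload that is fully assigned at
the start, and an optimum at which no workload bound is active. We give a
short, elementary proof under the same assumptions. One differentiation turns
the closed loop into a damped oscillator, whose stability is read off from a
scalar quadratic equation. The total heat balance then shows that the limit
is the optimum. No reduced optimization problem, Lagrange multipliers or
invariance principle is needed, and the convergence is shown to be
exponential.
\end{abstract}

\section{Introduction}
Cooling accounts for a large part of the electricity used by a data center.
Hot exhaust air leaks back to the inlets of the racks, so the placement of
the jobs determines how cold the supplied air has to be. This makes it
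worthwhile to control scheduling and cooling together.

Thermal-aware placement of jobs was studied by Moore et al.\ \cite{Moore},
and models of the recirculating heat were developed in \cite{Tang,Vasic}.
Li et al.\ \cite{Li} minimized the sum of computing and cooling power under
temperature constraints. Van Damme, De Persis and Tesi \cite{VDT} added
workload constraints and, drawing on \cite{Burger}, designed controllers that
reach the optimum without measuring the total workload. Later work
combined this thermal model with power management in simulation
\cite{Postema} and applied projected primal-dual dynamics to data centers
\cite{Stegink}.

The main result of \cite{VDT} is its convergence theorem, Theorem~4 in the
arXiv version, to which all our numbering and comparisons refer. The only
proof we know of is the original one, which starts by locating the optimum.
Both inputs are solved for in terms of the temperatures (Lemmas~2 and~3), the
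problem is reduced to a linear program (Theorem~1), and the KKT conditions of
that program are solved (Theorem~2). Three storage functions are then
centered at the optimum and LaSalle's invariance principle is applied, after
which the two lemmas are used again to find the limits of the inputs.

Our contribution is a shorter proof, under the same assumptions
(Assumptions~\ref{as:flow}--\ref{as:slack} below, with a constant and
initially assigned workload). It rests on two observations. First,
convergence can be proved without knowing the limit. Differentiating the
model removes both inputs and all constant terms, and leaves a damped
oscillator for the temperature error alone. Second, the limit is a steady
state with every rack at its temperature threshold, and once such a state is
available there is no optimization problem left to solve: any other candidate
with inactive workload bounds is improved by a small step towards it. The
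optimal inputs are never computed.

The tools are classical. The stability of damped second-order systems goes
back to Kelvin, Tait and Chetaev, see \cite{Bernstein}, and testing a
quadratic eigenvalue problem against its eigenvector is a standard device
\cite{Tisseur}. The heat balance with the resulting form of the cost, the
conservation of the total workload and the Gershgorin argument in the
Appendix all appear in \cite{VDT}. What we need of these is proved below, so
that only textbook facts about matrices and linear differential equations are
taken for granted.

Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the
optimization problem. The proof occupies Sections~\ref{sec:opt}
and~\ref{sec:control}. Section~\ref{sec:case} shows by an example that
homogeneity cannot be dropped.

\textbf{Notation:} The vectors of ones and zeros in $\R^n$ are $\one$ and
$\zero$, and $\preccurlyeq$, $\prec$, $\succ$ compare vectors in every entry.
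We write $\|y\|$ for the Euclidean norm, $y^T$ for the transpose and $y^H$
for the conjugate transpose. The matrix $\Pi=I_n-\one\one^T/n$ is the
orthogonal projection whose kernel is spanned by $\one$. The variables
$T_{\mathrm{out}}$ and $T_{\mathrm{sup}}$ of \cite{VDT} are called $T$
and $s$ here.

\section{System model}
\label{sec:model}

\subsection{Workload and power consumption of racks}
A total workload $D^*>0$ is shared by $n$ racks. Rack $i$ carries the load
$D_i$ and consumes the power $v_i+w_iD_i$, where $v_i\ge0$ and $w_i>0$. In
vector form,
\[
P(D)=V+WD,\qquad W=\operatorname{diag}(w_i).
\]

\subsection{Thermodynamical model}
Let $T\in\R^n$ collect the outlet temperatures of the racks, and let $s\in\R$
be the temperature of the air supplied by the computer room air conditioning
(CRAC) unit. The model is
\begin{equation}
\dot T=A(T-\one s)+M^{-1}P(D),
\label{eq:plant}
\end{equation}
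with
\begin{gather*}
A=\rho c_pM^{-1}(\Gamma^T-I_n)F,\qquad \Gamma=[\gamma_{ij}],\\
M=\operatorname{diag}(c_pm_i),\qquad F=\operatorname{diag}(f_i).
\end{gather*}
The positive constants $\rho$, $c_p$, $m_i$ and $f_i$ are the density and
specific heat of air, the mass of air in rack $i$ and the flow through it.
The fraction $\gamma_{ij}\ge0$ of that flow recirculates to rack $j$. As in
the appendix of \cite{VDT}, the flows to and from the CRAC are positive.

\begin{assum}
\label{as:flow}
Every rack receives air from the CRAC and returns air to it, i.e.\
$\sum_j\gamma_{ji}f_j<f_i$ and $\sum_j\gamma_{ij}<1$ for all $i$.
\end{assum}

Define $r\in\R^n$ by $r^T=-\one^TMA$. Then
$r_i=\rho c_pf_i(1-\sum_j\gamma_{ij})$ and
$(A\one)_i=\frac{\rho}{m_i}(\sum_j\gamma_{ji}f_j-f_i)$, so
Assumption~\ref{as:flow} says exactly that
\begin{equation}
A\one\prec\zero,\qquad r\succ\zero.
\label{eq:signs}
\end{equation}

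\subsection{Power consumption of CRAC}
The CRAC removes the heat $\Qrem=r^T(T-\one s)$ and uses the power
$\Qrem/\COP(s)$ to do so, where $\COP$ is its coefficient of performance
\cite{Moore}.

\begin{assum}
\label{as:cop}
The function $\COP$ is positive and strictly increasing on the range of
operation, an open interval $\mathcal I\subseteq\R$ that may be unbounded.
\end{assum}

\section{Problem formulation}
\label{sec:problem}
Write $z=(T,s,D)$. The total power consumption is to be minimized over all
$z$ with $s$ in the range of operation:
\begin{subequations}
\label{eq:opt}
\begin{align}
\min_z\quad&\frac{\Qrem}{\COP(s)}+\one^TP(D)\\
\text{s.t.}\quad&\one^TD=D^*,\label{eq:load}\\
&A(T-\one s)+M^{-1}P(D)=\zero,\label{eq:steady}\\
&T\preccurlyeq\Tsafe,\label{eq:safe}\\
&\zero\preccurlyeq D\preccurlyeq\Dmax.\label{eq:cap}
\end{align}
\end{subequations}
Here $\Tsafe,\Dmax\in\R^n$ are the temperature thresholds and the capacities
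of the racks. We call $z$ a \emph{steady state} if it satisfies
\eqref{eq:load} and \eqref{eq:steady}, and \emph{feasible} if $s\in\mathcal I$
and it satisfies all four constraints.

Theorem~4 of \cite{VDT} inherits two further hypotheses from Theorems~1
and~2 of that paper.

\begin{assum}
\label{as:hom}
The racks are homogeneous: $W=wI_n$.
\end{assum}

\begin{assum}
\label{as:slack}
Problem \eqref{eq:opt} has an optimal solution $\bar z=(\bar T,\bar s,\bar D)$
with $\zero\prec\bar D\prec\Dmax$.
\end{assum}

In \cite{VDT} the $v_i$ are equal as well, which we do not need. The control
objective is that $z(t)$ is bounded and tends to $\bar z$, while only $T$ is
measured.

\section{Characterization of the optimal solution}
\label{sec:opt}
The following lemma recognizes the optimum. The steady state to which it
applies will be provided by the controllers.

\begin{lem}
\label{lem:opt}
Let Assumptions~\ref{as:flow}--\ref{as:slack} hold. If
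$z^\circ=(\Tsafe,s^\circ,D^\circ)$ is a steady state, then $z^\circ=\bar z$,
and this is the only optimal solution of \eqref{eq:opt}.
\end{lem}

\begin{proof}
Multiplying \eqref{eq:steady} by $\one^TM$ shows that every steady state
obeys the heat balance
\begin{equation}
r^T(T-\one s)=\one^TP(D)=\one^TV+wD^*=:p>0.
\label{eq:balance}
\end{equation}
The cost of a feasible point $z$ is therefore $p\,(1+1/\COP(s))$, which is
strictly decreasing in $s$. Subtracting the balance for $z$ from that for
$z^\circ$, and using $r\succ\zero$, gives
\[
(r^T\one)(s^\circ-s)=r^T(\Tsafe-T)\ge0.
\]
Equality forces $s=s^\circ$ and $T=\Tsafe$, and then $D=D^\circ$ by
\eqref{eq:steady}. Hence
\begin{equation}
s<s^\circ\quad\text{for every feasible }z\ne z^\circ.
\label{eq:compare}
\end{equation}

For small $\varepsilon>0$ the point $\bar z+\varepsilon(z^\circ-\bar z)$ is
feasible, because \eqref{eq:load}--\eqref{eq:safe} hold at both $\bar z$ and
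$z^\circ$, the bounds \eqref{eq:cap} are strict at $\bar z$, and $\mathcal I$
is open. If $\bar z\ne z^\circ$, then by \eqref{eq:compare} this point has a
higher supply temperature than $\bar z$ and so a lower cost, a contradiction.
Thus $\bar z=z^\circ$, and by \eqref{eq:compare} every other feasible point
costs more.
\end{proof}

\section{Temperature based job scheduling control}
\label{sec:control}

\subsection{Controller design}
Let $B=M^{-1}W$, a diagonal matrix with positive diagonal, and let $Z$ be the
symmetric positive definite solution of
\begin{equation}
A^TZ+ZA=-2I_n.
\label{eq:Z}
\end{equation}
It exists under Assumption~\ref{as:flow}, see the Appendix. The controllers
of \cite{VDT} are
\begin{equation}
\begin{aligned}
\dot s&=\one^TA^TZ(T-\Tsafe),\\
\dot D&=-\Pi B^TZ(T-\Tsafe).
\end{aligned}
\label{eq:ctrl}
\end{equation}

\subsection{Convergence}
The next theorem contains \cite[Theorem~4]{VDT}.

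\begin{thm}
\label{thm:main}
Let Assumption~\ref{as:flow} hold and let $D^*$ be constant. Then every
solution of \eqref{eq:plant}, \eqref{eq:ctrl} with $\one^TD(0)=D^*$ is
bounded for $t\ge0$ and converges exponentially to a steady state
$z^\circ=(\Tsafe,s^\circ,D^\circ)$. If
Assumptions~\ref{as:cop}--\ref{as:slack} hold as well, then $z^\circ$ is the
unique optimal solution of \eqref{eq:opt}.
\end{thm}

\begin{proof}
Put $x=T-\Tsafe$. Differentiating \eqref{eq:plant} and inserting
\eqref{eq:ctrl} gives
\begin{equation}
\ddot x-A\dot x+KZx=\zero,\quad K:=A\one\one^TA^T+B\Pi B^T.
\label{eq:osc}
\end{equation}
The symmetric matrix $K$ is positive definite. Indeed, for real $y\ne\zero$,
\[
y^TKy=(y^TA\one)^2+\|\Pi B^Ty\|^2.
\]
If the second term vanishes, then $B^Ty$ is a multiple of $\one$, so the
entries of $y$ are all positive or all negative. The first term is then
positive, since $A\one\prec\zero$.

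Let $\lambda\in\mathbb C$ be an eigenvalue of \eqref{eq:osc}, viewed as a
first-order system in $(x,\dot x)$. Then $\lambda^2y-\lambda Ay+KZy=\zero$
for some nonzero $y\in\mathbb C^n$. Multiplying by $y^HZ$ yields
\[
a\lambda^2+b\lambda+c=0,
\]
where $a=y^HZy>0$, $c=(Zy)^HK(Zy)>0$, and $b=-y^HZAy$ has real part $\|y\|^2$
by \eqref{eq:Z}. As $c>0$, we have $\lambda\ne0$. Dividing by $\lambda$ and
taking real parts,
\[
\Bigl(a+\frac{c}{|\lambda|^2}\Bigr)\re\lambda=-\|y\|^2<0.
\]
So every eigenvalue has negative real part, and $x$ and $\dot x$ decay
exponentially.

By \eqref{eq:ctrl}, so do $\dot s$ and $\dot D$. Integrating, $z(t)$ is
bounded and converges exponentially to a point
$z^\circ=(\Tsafe,s^\circ,D^\circ)$. This point satisfies \eqref{eq:load}
because $\one^TD(0)=D^*$ and $\one^T\dot D=0$. It satisfies \eqref{eq:steady}
because $\dot T=\dot x\to\zero$ in \eqref{eq:plant}. Hence it is a steady
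state, and Lemma~\ref{lem:opt} gives the last claim.
\end{proof}

\begin{rem}
Section~V of \cite{VDT} writes its hypothesis as $\zero\prec D\prec\Dmax$ and
applies it at the optimum, which is Assumption~\ref{as:slack}. One may impose
it along the trajectory instead. Then $D^\circ$ satisfies \eqref{eq:cap}, so
$z^\circ$ is feasible provided that $s^\circ$ lies in the range of operation.
In that case $z^\circ$ is again the unique optimum, by \eqref{eq:compare},
which was derived without Assumption~\ref{as:slack}.
\end{rem}

\section{Case study}
\label{sec:case}
The statement of \cite[Theorem~4]{VDT} does not repeat the homogeneity
hypothesis on which its proof relies. Two racks suffice to show that the
hypothesis is needed.

In normalized units take $\rho=c_p=m_i=1$, $f_i=4$ and $\gamma_{ij}=1/4$ for
$i,j\in\{1,2\}$, so that
\[
A=\begin{pmatrix}-3&1\\1&-3\end{pmatrix}.
\]
Let $v_1=w_1=8$, $v_2=w_2=16$, $D^*=8$, $\Dmax=(10,10)^T$,
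$\Tsafe=(31,31)^T$, and $\COP(s)=s$ on $\mathcal I=(0,\infty)$. The steady
states are given by
\[
D=\begin{pmatrix}8-d\\d\end{pmatrix},\qquad
T=\begin{pmatrix}s+29-d\\s+15+5d\end{pmatrix},
\]
and for $s>0$ their cost is $8(11+d)(1+1/s)$. Put $u=2+d$. The threshold of
the first rack reads $s\le u$, so every feasible point costs at least
\[
8(9+u)(1+1/u)=8(10+u+9/u)\ge128,
\]
and the value $128$ requires $s=u=3$. This choice gives $D=(7,1)^T$ and
$T=(31,23)^T$, which is feasible and hence the unique optimum.
Assumptions~\ref{as:flow}, \ref{as:cop} and~\ref{as:slack} thus hold. By the
first part of Theorem~\ref{thm:main}, however, the controllers drive $T$ to
$(31,31)^T$, so their limit is not optimal.

\section{Conclusions and future work}
The convergence theorem of \cite{VDT} comes down to the two sign conditions
\eqref{eq:signs}. Because every rack receives cold air, the temperature error
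under a constant workload is a damped oscillator and dies out exponentially.
Because every rack returns air to the CRAC, the limit has a higher supply
temperature than any other feasible point when the racks are homogeneous, and
under Assumptions~\ref{as:cop} and~\ref{as:slack} this makes it the optimum.

As in \cite{VDT}, the controllers do not saturate, and nothing is claimed
about the bounds \eqref{eq:safe} and \eqref{eq:cap} during transients. Our
proof depends on the linearity of the closed loop. We do not know whether an
equally short argument exists for controllers that enforce the workload
bounds at all times.

\section*{Appendix: Existence of $Z$}
The off-diagonal entries of $A$ are nonnegative, so the rightmost point of
its $i$-th Gershgorin disc is $(A\one)_i$, which is negative by
\eqref{eq:signs}. Every eigenvalue lies in one of these discs, so $A$ is
Hurwitz. Equation \eqref{eq:Z} therefore has the unique solution
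$Z=2\int_0^\infty e^{A^Tt}e^{At}\,dt$, which is symmetric and positive
definite.

\end{document}
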